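# Analysis of Triggered Packet Streams: An Exact Solution for General Triggering Delays with Finite Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathrm{M^T/G/1}$ queue, each customer of a Poisson stream releases a second customer after a random triggering delay. Rahnamania, Mandjes and Ashtiani solved a truncated version of this model for exponential delays and independent service times. For general delays they later obtained stochastic bounds and left the exact analysis open. We determine the stationary workload for every delay distribution with finite mean and every load below one, allowing arbitrary dependence among the delay and the two service times of a pair. The solution is a geometrically convergent series in explicit level-crossing operators, and it determines the waiting-time laws of both classes. The key step is to show that the operator at level zero is bounded and coercive. This also gives finite linear systems that are always nonsingular and have proved error bounds. When the delay and the service times are independent, and the load and mean number of pending customers are fixed, $\varepsilon^{-1-o(1)}$ unknowns give the workload distribution within uniform error $\varepsilon$, whatever the delay law. For a fixed phase-type delay, polylogarithmically many suffice.

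## I. Introduction

A source in a communication network often sends its data in two stages, the second following the first after a delay set by the source itself. When many such sources share a link, each stage is well modeled by a Poisson stream. The two streams are dependent, however, and this dependence changes the congestion at the link. The $\mathrm{M^T/G/1}$ queue of Rahnamania, Mandjes and Ashtiani [1] isolates this effect.

### A. Modeling and Analysis Challenges

For exponential delays and independent service times, the workload and the number of pending secondary customers form a Markov process. In [1] that number is capped, and the idle probabilities are found from the zeros of a determinant. The effect of the cap is assessed by simulation. Two earlier approximations, reviewed in [1], [2], are heuristic and require identical exponential service times.

For any other delay law, counting the pending customers is not enough, and in general the state must contain all their residual delays. The strongest result we know of in this setting is [2]. It covers finite-mean delays that are independent of the service times, and service pairs with finite second moments. It shows that the workload lies stochastically between those of two classical queues, one with independent streams and one with zero delay. These bounds do not depend on the delay law. The exact analysis is stated in [2] as an open problem, and rigorous error control is described there as difficult even for phase-type delays.

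We start from the identity of Beneš [3], which expresses the workload through level crossings of the net input and an unknown conditional idle probability. In applications that probability is usually bounded or approximated [4]. Here we solve for it. Our operators are analogues of the occupation-density matrices of finite-state Markov additive processes [5]. The work lies in bounding and inverting them on an infinite-dimensional state space, and in approximating the solution with few unknowns.

### B. Contributions

We assume throughout that the load is below one and the mean delay is finite.

- *Exact solution.* Theorem 4 gives the joint law of the workload and the pending customers, without truncation, for any joint law of the delay and the two service times. The class-specific waiting times follow.
- *Matrix method with error bounds.* In the same generality, Theorem 5 shows that every finite-dimensional trial space gives a nonsingular linear system, and bounds its error.
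- *Near-linear size.* If the delay and the two service times are independent, Theorem 6 attains error $\varepsilon$ with $\varepsilon^{-1-o(1)}$ unknowns. The constants depend on the three distributions only through their means.

### C. Organization

Section II gives motivation and Section III defines the model. Section IV contains the exact solution and Section V the matrix method. Section VI reports a numerical check, and Section VII concludes. The longer proofs are in the appendices.

## II. Applications in Communication

The applications proposed in [1] call for this generality. In blind repetition, the replica may follow after a fixed offset and have the same length as the original. The delay is then deterministic and the two service times are equal. In two-stage sensing and split inference, the delay is the time needed to produce the second packet, so it may be correlated with that packet's size. Theorems 4 and 5 cover these cases.

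## III. System Model

### A. Arrival Process and Queue Dynamics

Primary customers arrive as a Poisson process of rate $\lambda$ on $\mathbb R$. They carry i.i.d. marks $(X_P,X_S,Y)$, whose components are nonnegative with positive finite means. A primary needs service $X_P$. Its secondary arrives $Y$ time units later and needs service $X_S$. A single server works in order of arrival, with the primary first if $Y=0$. We assume

$$\rho=\lambda\,\mathbb E[X_P+X_S]<1,\qquad \bar\rho=\lambda\,\mathbb E[Y]<\infty. \tag{1}$$

The case in which $X_P,X_S,Y$ are independent, as in [1], is called the *independent model*. We write $\bar F(r)=\mathbb P(Y>r)$. The Laplace–Stieltjes transforms (LSTs) of $X_P$, $X_S$ and $X_P+X_S$ are $\widetilde B_P$, $\widetilde B_S$ and $\widetilde B$.

The net input $Z$ is defined by $Z(0)=0$ and

$$Z(v)-Z(u)=\text{work arriving in }(u,v]\;-\;(v-u).$$

It is right-continuous, jumps only upward, and has slope $-1$ between arrivals. By ergodicity, $Z(t)/t\to\rho-1$ as $t\to\pm\infty$. The stationary workload is

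$$V(t)=Z(t)-\inf_{u\le t}Z(u).$$

We put $V=V(0)$. As in any stationary single-server queue, $\mathbb P(V=0)=1-\rho$.

### B. The Auxiliary Queue

A pair is *pending* at time $t$ if its primary has arrived by $t$ and its secondary has not. As in [1], the pending pairs form an infinite-server queue. Its state $\Xi_t$ is the finite set of points $(r,\sigma)$ giving the residual delay and the service time of each pending secondary. In the independent model we omit $\sigma$ and draw it when the secondary arrives. The arguments below apply to both conventions.

The law $\nu$ of $\Xi_0$ is that of a Poisson process with intensity $\lambda\,\mathrm dr\,\mathbb P(Y>r,X_S\in\mathrm d\sigma)$. Its number of points $N$ is Poisson with mean $\bar\rho$.

The process $(\Xi_t,Z(t))$ is piecewise deterministic and strong Markov [6]. After a stopping time, $\Xi$ and the increments of $Z$ depend on the past only through the current value of $\Xi$. We write $\mathbb E_\xi$ for expectation given $\Xi_0=\xi$. Inner products, norms and distances are those of the real space $L^2(\nu)$.

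## IV. Exact Solution

### A. Level-Crossing Operators

For $x\in\mathbb R$, let $\mathcal T_x=\{t\ge0:Z(t)=x\}$, which is almost surely finite. Define

$$L_xf(\xi)=\mathbb E_\xi\sum_{t\in\mathcal T_x}f(\Xi_t),\qquad L=L_0 .$$

These operators involve only the input, so they can be written out. Let $J_\xi(t)$ count the points of $\xi$ with $r\le t$. Let $\xi^t$ consist of the other points, with $r$ reduced by $t$. Let $\Sigma_j$ be the total service time of the first $j$ customers of $\xi$ to arrive. With fresh i.i.d. marks $(X_{P,l},X_{S,l},Y_l)$, put

$$T=T_{ijk}=\Sigma_j+\sum_{l=1}^{i}X_{P,l}+\sum_{l=i+1}^{i+k}(X_{P,l}+X_{S,l})-x .$$

Then, for $f\ge0$,

$$
\begin{aligned}
L_xf(\xi)=\sum_{j=0}^{N(\xi)}\sum_{i,k\ge0}\frac{\lambda^{i+k}}{i!\,k!}\,
\mathbb E\Big[&\mathbf 1\{T\ge0,\ J_\xi(T)=j\}\,e^{-\lambda T}\prod_{l=i+1}^{i+k}(T-Y_l)^+\\
&\times\int_{\prod_{l\le i}[0,\,T\wedge Y_l)}f\big(\xi^T\cup\{(Y_l-u_l,X_{S,l})\}_{l\le i}\big)\,\mathrm d\mathbf u\Big].
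\end{aligned}\tag{2}
$$

To prove (2), observe that a visit to $x$ at time $t$ determines three things:

- the number $j=J_\xi(t)$;
- the set of $i$ pairs started in $(0,t]$ and pending at $t$;
- the set of $k$ pairs with both arrivals in $(0,t]$.

These data in turn determine $t=T$. We may therefore sum over the data instead of the visits. For a Poisson process $\Pi$ of intensity $\mu$ and $G\ge0$, the Mecke formula [7, Ch. 4] states that

$$\mathbb E\sum_{p_1,\dots,p_n\in\Pi\text{ distinct}}G(\mathbf p,\Pi\setminus\mathbf p)=\int\mathbb E\,G(\mathbf p,\Pi)\,\mu^n(\mathrm d\mathbf p).$$

Applying it to the $i+k$ selected pairs gives (2). Here $u_l$ is the age at time $T$ of the $l$th pending pair, and $e^{-\lambda T}$ is the probability that no other primary arrives in $(0,T]$.

We need three lemmas, all proved in Appendix A. The first records a classical fact about the net input $Z^\circ$ of the $\mathrm{M/G/1}$ queue with service time $X_P+X_S$. Put $\varphi(s)=s-\lambda+\lambda\widetilde B(s)$. This function is convex, with $\varphi(0)=0$ and $\varphi'(0)=1-\rho>0$. For $\theta\ge0$, let $s_\theta$ be the unique nonnegative root of $\varphi(s)=\theta$.

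**Lemma 1.** *Let $U_\theta(y)=\mathbb E\sum_{t\ge0:\,y+Z^\circ(t)=0}e^{-\theta t}$, and let $T_k$ be $y$ plus a sum of $k$ independent copies of $X_P+X_S$. Then*

$$U_\theta(y)=\sum_{k\ge0}\mathbb E\Big[e^{-(\lambda+\theta)T_k}\frac{(\lambda T_k)^k}{k!};\,T_k\ge0\Big]. \tag{3}$$

*For $y,\theta\ge0$ this equals $e^{-ys_\theta}/\varphi'(s_\theta)$. For every real $y$, $U_0(y)\le1/(1-\rho)$.*

The second lemma is an instance of the mass-transport principle (see [8]).

**Lemma 2.** *Let $G(u,v)\ge0$ be a measurable function of the input and of times $u\le v$, unchanged when the input and both times are shifted together. For every real $x$,*

$$\mathbb E\sum_{v\ge0:\,Z(v)=x}G(0,v)=\mathbb E\sum_{u\le0:\,Z(u)=-x}G(u,0).$$

The third lemma is the main estimate. Set

$$\Lambda=\frac{2e^{2\bar\rho}}{1-\rho},\qquad \eta=\frac1{2\Lambda^2}.$$

**Lemma 3.** *Under (1):*

(i) *$\|L_x\|\le\Lambda$ for every real $x$;*

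(ii) *$\langle f,Lf\rangle\ge\frac12\|f\|^2$ for every $f\in L^2(\nu)$.*

### B. Idle Probabilities and Workload

The role of the idle-probability vector of [1] is played by the function

$$q(\xi)=\mathbb P(V=0\mid\Xi_0=\xi).$$

**Theorem 4.** *Let $(X_P,X_S,Y)$ have any joint law satisfying (1). Then $q$ is the unique solution in $L^2(\nu)$ of*

$$L^*q=1. \tag{4}$$

*For $x>0$ and $f\in L^2(\nu)$,*

$$\mathbb E[f(\Xi_0);V>x]=\langle q,L_xf\rangle=\eta\sum_{n=0}^\infty\big\langle1,(\mathrm{Id}-\eta L)^nL_xf\big\rangle. \tag{5}$$

*The remainder after $n$ terms is at most $\Lambda\|f\|(1-\eta/2)^{n/2}$ in absolute value, uniformly in $x$. Taking $f=1$ gives $\mathbb P(V>x)$.*

*Proof.* We begin with Beneš's argument. For $x\ge0$, let $t_x=\inf\{u\in\mathbb R:Z(u)\le-x\}$, which is finite. Since $Z$ has no downward jumps, $Z(t_x)=-x$ and $V(t_x)=0$. Immediately after $t_x$ the path falls below $-x$, so the workload is positive at every later visit to $-x$. Hence

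$$\sum_{u\le0:\,Z(u)=-x}\mathbf 1\{V(u)=0\}=\mathbf 1\{t_x\le0\}.$$

For $x=0$ the right side is $1$. For $x>0$ it lies between $\mathbf 1\{V>x\}$ and $\mathbf 1\{V\ge x\}$. These agree almost surely, because the stationary process $V(\cdot)$ spends zero time at any positive level.

Apply Lemma 2 with $G(u,v)=\mathbf 1\{V(u)=0\}f(\Xi_v)$, first for $f\ge0$. The Markov property at time $0$ gives

$$\mathbb E[f(\Xi_0);t_x\le0]=\mathbb E\big[\mathbf 1\{V=0\}\,L_xf(\Xi_0)\big]=\langle q,L_xf\rangle .$$

By Lemma 3(i) this extends to all $f\in L^2(\nu)$. This proves (4) and the first equality in (5).

Next, Lemma 3 gives

$$\|(\mathrm{Id}-\eta L)f\|^2\le(1-\eta+\eta^2\Lambda^2)\|f\|^2=(1-\eta/2)\|f\|^2 .$$

Thus $L$ and $L^*$ are invertible, which proves uniqueness. By (4),

$$\eta\sum_{k<n}(\mathrm{Id}-\eta L^*)^k1=q-(\mathrm{Id}-\eta L^*)^nq .$$

Take the inner product with $L_xf$ and use $\|q\|\le1$ to obtain the series and its remainder bound. ∎

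### C. Class-Specific Waiting and System Times

Let $W_P$ and $W_S$ be the waiting times of typical primary and secondary customers. Their system times are $S_P=W_P+X_P$ and $S_S=W_S+X_S$.

*1) Primary customers.* By PASTA [9], $W_P$ has the law of $V$ and is independent of the customer's marks.

*2) Secondary customers.* On $\{Y=0\}$ we have $W_S=W_P+X_P$. For bounded continuous $\phi$,

$$\mathbb E[\phi(W_S,X_S);Y>0]=\lim_{h\downarrow0}\frac1{\lambda h}\,\mathbb E\sum_{(r,\sigma)\in\Xi_0:\,r\le h}\phi(V,\sigma). \tag{6}$$

Indeed, let $t^*$ be the arrival epoch of a typical secondary. By Campbell's formula [10], the expression under the limit equals

$$\frac1h\int_0^h\mathbb E[\phi(V(t^*-r),X_S);Y>r]\,\mathrm dr ,$$

and $V(t^*-r)\to W_S$ on $\{Y>0\}$ as $r\downarrow0$. Theorem 4 gives the joint law of $(\Xi_0,V)$. It therefore determines the laws of $W_S$ and $S_S$.

*3) The independent model.* Here there are simpler formulas. Write $\widetilde V$ and $\widetilde W_S$ for the LSTs of $V$ and $W_S$. In stationarity, the mean drift of $e^{-sV(t)}$ balances its mean jumps [10], so

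$$s\big(\widetilde V(s)-1+\rho\big)=\lambda\big(1-\widetilde B_P(s)\big)\widetilde V(s)+\lambda\big(1-\widetilde B_S(s)\big)\widetilde W_S(s). \tag{7}$$

This gives $\widetilde W_S(s)$ for $s>0$. The system times have LSTs $\widetilde V\widetilde B_P$ and $\widetilde W_S\widetilde B_S$.

For the means we use a work decomposition in the manner of [11]. Let $V^+(t)$ be $V(t)$ plus the service times of the pending secondaries. It jumps by $X_P+X_S$ at primary arrivals and decreases at rate $\mathbf 1\{V(t)>0\}$. The same balance gives

$$\varphi(s)\,\mathbb E[e^{-sV^+(0)}]=s\,\big\langle q,\widetilde B_S(s)^N\big\rangle .$$

Suppose the service times have finite second moments. Expand this identity and (7) at $s=0$, using $\mathbb E V^+(0)=\mathbb EV+\bar\rho\,\mathbb EX_S$. We obtain

$$\mathbb EW_P=\frac{\lambda\,\mathbb E[(X_P+X_S)^2]}{2(1-\rho)}+\frac{\mathbb EX_S}{1-\rho}\,\langle q,N-\bar\rho\rangle, \tag{8}$$

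$$\mathbb EW_S=\frac{(1-\lambda\,\mathbb EX_P)\,\mathbb EW_P-\frac\lambda2\,\mathbb E[X_P^2+X_S^2]}{\lambda\,\mathbb EX_S}. \tag{9}$$

## V. Finite Matrix Formulation

### A. The Linear System and Its Error

Let $H\subset L^2(\nu)$ have basis $f_1,\dots,f_M$. We approximate $q$ by $q_H=\sum_kp_kf_k$, where

$$\sum_{k=1}^M\langle f_k,Lf_l\rangle\,p_k=\langle1,f_l\rangle,\qquad l=1,\dots,M. \tag{10}$$

The resulting error in the workload distribution is

$$\operatorname{err}(H)=\sup_{x>0}\big|\mathbb P(V>x)-\langle q_H,L_x1\rangle\big| .$$

Let $\tau=\inf\{t>0:Z(t)=0\}\in(0,\infty]$. For $x>0$, put

$$w_x(\xi)=\mathbb E_\xi\,\#\{t\in\mathcal T_x:t<\tau\}.$$

Since $0\le w_x\le L_x1$, this function lies in $L^2(\nu)$.

**Theorem 5.** *Under (1), the system (10) is nonsingular for every $H$. Moreover,*

$$\|q-q_H\|\le2\Lambda\operatorname{dist}(q,H),$$

$$\operatorname{err}(H)\le2\Lambda^2\operatorname{dist}(q,H)\,\min\Big\{1,\ \sup_{x>0}\operatorname{dist}(w_x,H)\Big\}. \tag{11}$$

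*In particular, the error tends to zero along any increasing sequence of spaces with dense union.*

*Proof.* Given Lemma 3, these are the arguments of Céa and of Aubin and Nitsche for Galerkin methods [12]. By Lemma 3(ii), the matrix in (10) has a positive definite symmetric part, so it is nonsingular.

Put $e=q-q_H$. By (4) and (10), $\langle e,Lf\rangle=0$ for all $f\in H$. For such $f$,

$$\tfrac12\|e\|^2\le\langle e,Le\rangle=\langle e,L(q-f)\rangle\le\Lambda\|e\|\,\|q-f\| .$$

This proves the first bound.

By (5), the error at level $x$ is $\langle e,L_x1\rangle$, whose absolute value is at most $\Lambda\|e\|$. Also, every visit to $x$ has a last preceding visit to $0$. The strong Markov property at the visits to $0$ therefore gives $L_x1=Lw_x$. Hence, for $f\in H$,

$$|\langle e,L_x1\rangle|=|\langle e,L(w_x-f)\rangle|\le\Lambda\|e\|\,\|w_x-f\| .$$

Together these estimates give (11). ∎

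### B. Matrix Entries

The rest of this section concerns the independent model. For bounded measurable $g$, put $e_g(\xi)=\prod_{r\in\xi}g(r)$. Given two such functions $g$ and $h$, define

$$
\begin{aligned}
m(t)&=\lambda\int_0^t\bar F(r)\,\mathrm dr, &
\alpha(t)&=\lambda\int_0^\infty h(r)\big(\bar F(r)-\bar F(r+t)\big)\,\mathrm dr,\\
\beta(t)&=\lambda\int_0^tg(r)\bar F(r)\,\mathrm dr, &
c(t)&=\lambda\int_0^\infty g(r+t)h(r)\bar F(r+t)\,\mathrm dr .
\end{aligned}
$$

Let $B_{i,j}$ be the law of the sum of $i$ primary and $j$ secondary service times. Because $\Xi_0$ is Poisson,

$$\mathbb E\big[e_g(\Xi_0)\,e_h(\Xi_0^t);J_{\Xi_0}(t)=j\big]=e^{c(t)-\bar\rho}\,\frac{\beta(t)^j}{j!}.$$

Conditioning on the service times in (2) therefore gives

$$\langle e_g,L_xe_h\rangle=\sum_{i,j,k\ge0}\int_{[0,\infty)}e^{c(t)-\bar\rho-\lambda t}\,\frac{\alpha(t)^i\beta(t)^j(\lambda t-m(t))^k}{i!\,j!\,k!}\,B_{i+k,j+k}(x+\mathrm dt). \tag{12}$$

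The series converges absolutely, by Lemma 3(i) applied to $e_{|g|}$ and $e_{|h|}$.

For $Y\sim\mathrm{Exp}(\gamma)$, the setting of [1], the integrals at $x=0$ can be evaluated. Take $g\equiv y$ and $h\equiv z$, and put

$$C_k(a,b)=\frac{[\bar\rho(y-a)(z-b)]^k}{k!}\,e^{\bar\rho(za+yb-ab-1)} .$$

Then

$$\langle y^N,Lz^N\rangle=\sum_{k\ge0}\frac{C_k\big(\widetilde B_P(s_{k\gamma}),\widetilde B_S(s_{k\gamma})\big)}{\varphi'(s_{k\gamma})}. \tag{13}$$

To see this, note that $m=\bar\rho(1-e^{-\gamma t})$, $\alpha=zm$, $\beta=ym$ and $c=yz\bar\rho e^{-\gamma t}$. The total weight of $B_{i,j}$ in (12) is thus the coefficient of $a^ib^j$ in

$$e^{\lambda t(ab-1)}\sum_{k\ge0}e^{-k\gamma t}C_k(a,b).$$

By Lemma 1, a monomial $a^ib^j$ of $C_k$ contributes $\widetilde B_P(s_{k\gamma})^i\widetilde B_S(s_{k\gamma})^j/\varphi'(s_{k\gamma})$. The Taylor coefficients of the $C_k$ are absolutely summable over $i,j,k$, so we may sum these contributions to get (13).

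Only the real roots of the scalar equations $\varphi(s)=k\gamma$ are needed. Roots of this type also appear in the delayed-claims risk model of Dassios and Zhao [13].

### C. The Number of Unknowns

For general delays we use a sparse grid [14] on the *ordered* residual delays. For $\xi=\{r_1<\dots<r_n\}$, put $v_l=m(r_l)/\bar\rho\in[0,1]$. For an integer $\ell\ge1$, let $n_\ell$ be the least $n\ge0$ with

$$\mathbb E[(N+1)^4;N>n]\le2^{-\ell}.$$

Let $G_\ell$ be the span of the indicators

$$\mathbf 1\{N=n,\ v_1\in D_1,\dots,v_n\in D_n\},\qquad 0\le n\le n_\ell, \tag{14}$$

where the $D_l$ are dyadic subintervals of $[0,1]$ with $\prod_l|D_l|\ge2^{-\ell}$.

The set $\widehat\Xi_0$ of *elapsed* delays of the pending pairs also has law $\nu$. Hence $\Gamma f(\Xi_0)=\mathbb E[f(\widehat\Xi_0)\mid\Xi_0]$ defines a contraction of $L^2(\nu)$. We take

$$H_\ell=G_\ell+\Gamma G_\ell .$$

If $Y$ is phase-type with $d$ phases, let $\mathbf N$ be the vector counting the pending pairs in each phase. Let $H_n^{\rm PH}$ be the span of the functions $\mathbb P(\mathbf N=\mathbf k\mid\Xi_0=\cdot)$ with $k_1+\dots+k_d\le n$.

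**Theorem 6.** *Consider the independent model under (1).*

(i) *For every $\delta\in(0,1)$ there is a constant $C$, depending only on $\bar\rho$ and $\delta$, such that for all $\ell\ge1$,*

$$\dim H_\ell\le C\,2^{(1+\delta)\ell},\qquad\operatorname{err}(H_\ell)\le\frac{C}{(1-\rho)^4}\,2^{-(1-\delta)\ell}.$$

*Thus, for fixed $\rho$ and $\bar\rho$, error $\varepsilon$ is attained with $\varepsilon^{-1-o(1)}$ unknowns.*

(ii) *If $Y$ is phase-type with $d$ phases, then*

$$\dim H_n^{\rm PH}\le\binom{n+d}{d},\qquad\operatorname{err}(H_n^{\rm PH})\le2\Lambda^2\sqrt{\frac{\bar\rho^{\,n+1}}{(n+1)!}} .$$

*Thus, for fixed $\rho$, $\bar\rho$ and $d$, error $\varepsilon$ is attained with $O(\log^d(1/\varepsilon))$ unknowns.*

*Proof.* See Appendix B. ∎

*Remark 1.* Formula (12) supplies the matrix entries and the outputs $\langle f,L_x1\rangle$ for both families, as follows.

- An event in (14) depends only on the numbers of points in finitely many intervals. Its indicator is therefore a finite sum of Taylor coefficients of $e_g$ in the values of a step function $g$.
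- By Poisson marking, $\Gamma e_g=e_{\hat g}$ with $\hat g(r)=\mathbb E[g(Y-r)\mid Y>r]$.
- The function $\mathbb P(\mathbf N=\mathbf k\mid\Xi_0)$ is the coefficient of $\mathbf z^{\mathbf k}$ in $e_g$ for $g=\sum_iz_i\pi_i$. Here $\pi_i(r)$ is the probability that a pending pair with residual delay $r$ is in phase $i$.

## VI. Numerical Results

As a check on the formulas, we take the case of [1, Fig. 3] in which $X_P,X_S,Y$ are independent exponentials with mean $1$. We use only two basis functions, $1$ and $N-\bar\rho$. The right side of (10) is $(1,0)^{\mathrm T}$. Differentiating (13) at $y=z=1$ gives, for $\rho=0.4$ and $\rho=0.8$ respectively, the matrices

$$\begin{pmatrix}1.7276&0.1117\\0.1117&0.2097\end{pmatrix},\qquad\begin{pmatrix}5.1402&0.2352\\0.2352&0.4182\end{pmatrix}.$$

Substituting $q_H$ for $q$ in (8) and (9) gives the following mean system times.

| $\rho$ | Metric | Two unknowns | Method of [1] | Simulation in [1] |
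|---|---|---|---|---|
| 0.4 | $\mathbb ES_P$ | 1.894 | 1.89 | 1.89 |
| 0.4 | $\mathbb ES_S$ | 2.574 | 2.57 | 2.57 |
| 0.8 | $\mathbb ES_P$ | 6.775 | 6.77 | 6.77 |
| 0.8 | $\mathbb ES_S$ | 7.663 | 7.66 | 7.65 |

For comparison, the workload bounds of [2] place $\mathbb ES_P$ in $[5/3,2]$ and $[5,7]$ at these two loads. None of the proofs depends on these numbers.

## VII. Conclusion

The stationary $\mathrm{M^T/G/1}$ queue is determined by one coercive linear equation with an explicit kernel. This gives its exact solution for every finite-mean delay and every load below one, with arbitrary dependence within a pair. In the independent model, tracking the residual delays requires a number of unknowns that is at most nearly linear in the inverse error.

Three limitations remain. The size bounds are proved only for the independent model. They count unknowns and do not include the cost of evaluating (12). Finally, our constants grow at least exponentially in $\bar\rho$, and the case $\mathbb EY=\infty$ is not covered.

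## Appendix A: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

The process $y+Z^\circ$ visits $0$ after exactly $k$ arrivals if and only if $T_k\ge0$ and $(0,T_k]$ contains exactly $k$ Poisson epochs. This gives (3).

Let $y\ge0$ and $\theta>0$. The $k$th term of (3) is $(-\lambda)^k/k!$ times the $k$th derivative of $e^{-sy}\widetilde B(s)^k$ at $s=\lambda+\theta$. The circle $|s-\lambda-\theta|=\lambda+\theta/2$ lies in the right half-plane, where $|\lambda\widetilde B(s)|\le\lambda$. Cauchy's formula on this circle and a geometric sum give

$$U_\theta(y)=\frac1{2\pi\mathrm i}\oint\frac{e^{-sy}}{\varphi(s)-\theta}\,\mathrm ds .$$

By Rouché's theorem the denominator has exactly one zero inside the circle. That zero is $s_\theta\in[\theta,\theta+\lambda]$, and its residue gives the stated value. Monotone convergence extends the formula to $\theta=0$.

For arbitrary $y$, the strong Markov property at the first visit to $0$ gives $U_0(y)\le U_0(0)=1/(1-\rho)$. ∎

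### B. Proof of Lemma 2

Consider the set $\{(u,v):u\le v,\ Z(v)-Z(u)=x\}$. Within the product of two interarrival intervals, it is empty or a segment of a line $v-u=\text{const}$. Integrating over $u$ and summing over $v$ therefore defines the same measure on this set as integrating over $v$ and summing over $u$.

For integers $k,l$, let $\mu(k,l)$ be the expected integral of $G$ against this measure over $[k,k+1)\times[l,l+1)$. Stationarity gives $\mu(k,l)=\mu(0,l-k)$, so

$$\sum_l\mu(0,l)=\sum_k\mu(k,0).$$

By stationarity again, these two sums are the two sides of the asserted identity. ∎

### C. Proof of Lemma 3

*Part (i).* We use a weighted Cauchy–Schwarz inequality, as in Schur's test. Let $I(u,v)$ count the pairs whose primary arrives in $(u,v]$ and whose secondary arrives after $v$. Let $J(u,v)$ count the pairs whose secondary arrives in $(u,v]$ and whose primary arrived by $u$. Let $\mathcal P$ be the σ-field generated by the epochs and marks of the pairs pending at time $0$. We claim that

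$$\mathbb E\Big[\sum_{t\in\mathcal T_x}2^{I(0,t)-J(0,t)}\,\Big|\,\mathcal P\Big]\le\Lambda. \tag{15}$$

The left side is given by (2) with $f=1$ and an extra factor $2^{i-j}$. Discard the condition $J_\xi(T)=j$, and use $(T-Y_l)^+\le T$ and $T\wedge Y_l\le Y_l$. Given $\Sigma_j$ and the first $i$ marks, the sum over $k$ then has the form (3) with $\theta=0$. By Lemma 1 it is at most $1/(1-\rho)$. So the left side of (15) is at most

$$\frac1{1-\rho}\sum_{j\ge0}2^{-j}\sum_{i\ge0}\frac{(2\lambda\,\mathbb EY)^i}{i!}=\Lambda .$$

Now look backward from time $0$. The pairs with both arrivals by time $0$, indexed by their secondary epochs, form a rate-$\lambda$ Poisson process with i.i.d. marks. This process is independent of $\mathcal P$. The same computation, with the roles of primaries and secondaries exchanged, therefore gives

$$\mathbb E\Big[\sum_{u\le0:\,Z(u)=-x}2^{J(u,0)-I(u,0)}\,\Big|\,\mathcal P\Big]\le\Lambda. \tag{16}$$

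The reversal changes the convention at interval endpoints, but this affects only the condition we discarded.

For $f,g\ge0$, Cauchy–Schwarz gives

$$\langle f,L_xg\rangle^2\le\mathbb E\Big[f(\Xi_0)^2\sum_{t\in\mathcal T_x}2^{I(0,t)-J(0,t)}\Big]\;\mathbb E\Big[\sum_{t\in\mathcal T_x}g(\Xi_t)^2\,2^{J(0,t)-I(0,t)}\Big].$$

The first factor is at most $\Lambda\|f\|^2$ by (15). By Lemma 2, the second equals

$$\mathbb E\Big[g(\Xi_0)^2\sum_{u\le0:\,Z(u)=-x}2^{J(u,0)-I(u,0)}\Big],$$

which is at most $\Lambda\|g\|^2$ by (16). Since $L_x$ has a nonnegative kernel, (i) follows.

*Part (ii).* With $\tau$ the first return time of $Z$ to $0$, define

$$Rf(\xi)=\mathbb E_\xi[f(\Xi_\tau);\tau<\infty].$$

Apply Lemma 2 at $x=0$ to

$$G(u,v)=f(\Xi_v)^2\,\mathbf 1\{u<v,\ Z(t)\ne Z(u)\text{ for all }t\in(u,v)\}.$$

The forward sum is $f(\Xi_\tau)^2\mathbf 1\{\tau<\infty\}$. The backward sum has at most one nonzero term, and that term is $f(\Xi_0)^2$. With Jensen's inequality this gives

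$$\|Rf\|^2\le\mathbb E[f(\Xi_\tau)^2;\tau<\infty]\le\|f\|^2 .$$

The strong Markov property at $\tau$ gives $L=\mathrm{Id}+RL$. Hence

$$\|Lf-f\|=\|RLf\|\le\|Lf\| .$$

Squaring and expanding yields $2\langle f,Lf\rangle\ge\|f\|^2$. ∎

## Appendix B: Proof of Theorem 6

A *box* is a product of intervals, possibly empty. Call $f$ a *box mixture of weight $A$* if, for every $n$, there are random boxes $R_1,\dots,R_Q\subset\mathbb R^n$ with $\mathbb EQ\le A(n+1)^2$ such that

$$f(\{r_1,\dots,r_n\})=\mathbb E\sum_{k=1}^Q\mathbf 1_{R_k}(r_1,\dots,r_n),\qquad 0<r_1<\dots<r_n .$$

For part (i), we first approximate box mixtures. We then reduce both distances in (11) to that approximation.

### A. Dimension and Approximation

Fix $\delta\in(0,1/2)$ and put $\kappa=(1-2^{-\delta})^{-1}$. Constants $C$ depend only on $\bar\rho$ and $\delta$. Since $N$ has all exponential moments, $n_\ell=o(\ell)$.

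For $\mathbf j\in\mathbb N_0^n$, write $|\mathbf j|=\sum_lj_l$. From $\sum_{\mathbf j}2^{-\delta|\mathbf j|}=\kappa^n$ we get

$$\sum_{|\mathbf j|\le\ell}2^{|\mathbf j|}\le2^{(1+\delta)\ell}\kappa^n,\qquad\sum_{|\mathbf j|>\ell}2^{-|\mathbf j|}\le2^{-(1-\delta)\ell}\kappa^n. \tag{17}$$

The first sum counts the choices of $D_1,\dots,D_n$ in (14). Summing over $n\le n_\ell$ gives

$$\dim H_\ell\le C\,2^{(1+2\delta)\ell}.$$

On $L^2[0,1]$, let $E_j$ denote averaging over dyadic intervals of length $2^{-j}$. Put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$ for $j\ge1$. Let $\chi$ be the indicator of an interval. For $j\ge1$, the function $\Delta_j\chi$ is bounded by $1/2$ and is supported on at most two intervals of length $2^{1-j}$. Thus $\int(\Delta_j\chi)^2\le2^{-j}$, and this also holds for $j=0$.

The projections $\Delta_{j_1}\otimes\dots\otimes\Delta_{j_n}$ are mutually orthogonal and sum to the identity. Let $P_\ell$ be their sum over $|\mathbf j|\le\ell$. Its range is spanned by indicators of dyadic boxes of volume at least $2^{-\ell}$. By (17), every box $R\subset[0,1]^n$ satisfies

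$$\int_{[0,1]^n}(\mathbf 1_R-P_\ell\mathbf 1_R)^2\le2^{-(1-\delta)\ell}\kappa^n .$$

The map $r\mapsto m(r)/\bar\rho$ is continuous and strictly increasing where $\bar F>0$, so it carries boxes to boxes. In the coordinates $v_l$,

$$\|f\|^2=\sum_{n\ge0}e^{-\bar\rho}\bar\rho^{\,n}\int_{0<v_1<\dots<v_n<1}f^2\,\mathrm d\mathbf v .$$

Let $f$ be a box mixture of weight $A$. For $n\le n_\ell$, apply $P_\ell$ to each of its boxes and use Minkowski's inequality. For $n>n_\ell$, approximate $f$ by zero and use $0\le f\le A(N+1)^2$. This gives

$$
\begin{aligned}
\operatorname{dist}(f,G_\ell)^2&\le A^2\Big(2^{-\ell}+2^{-(1-\delta)\ell}\sum_{n\le n_\ell}(n+1)^4(\bar\rho\kappa)^n\Big)\\
&\le CA^2\,2^{-(1-2\delta)\ell}.
\end{aligned}\tag{18}
$$

### B. The Idle Probability

Condition on the elapsed and residual delays of the pairs pending at time $0$. Let the elapsed delays be $u_1<\dots<u_n$, and put $u_0=0$.

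Define $\widehat Z^j(t)$ as the work brought in $(-t,0]$ by pairs not pending at $0$, plus the service times of the $j$ most recent primaries of pending pairs, minus $t$. These paths are nondecreasing in $j$. In the independent model, their joint law depends on the conditioning only through $n$.

For $t>0$ we have $Z(0)-Z(-t)=\widehat Z^j(t)$ with $j=\#\{l\ge1:u_l<t\}$. By monotonicity in $j$,

$$V=0\iff\widehat Z^j(t)\le0\ \text{ for all }t>u_j\text{ and all }j=0,\dots,n .$$

For fixed paths, the condition with $j\ge1$ restricts $u_j$ to a half-line. The condition with $j=0$ involves none of $u_1,\dots,u_n$. The conditional idle probability is therefore $\widehat q(\widehat\Xi_0)$ for a box mixture $\widehat q$ of weight $1$.

Now $q=\Gamma\widehat q$ and $\Gamma$ is a contraction. By (18),

$$\operatorname{dist}(q,H_\ell)\le\operatorname{dist}(\widehat q,G_\ell)\le C\,2^{-(1-2\delta)\ell/2}. \tag{19}$$

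### C. The Functions $w_x$

Fix $x>0$ and $\xi=\{r_1<\dots<r_n\}$. Let $Z^+$ be the net input formed from the pairs started after time $0$. For $0\le j\le n$, put $Z^j=Z^++\Sigma_j$. The joint law of these paths does not depend on the $r_l$, and

$$Z(t)=Z^{J_\xi(t)}(t),\qquad t\ge0 .$$

Let $t_1<\dots<t_K$ be the positive times at which some $Z^j$ equals $0$ or $x$. They include all positive times at which $Z$ equals $0$ or $x$.

The path $Z$ cannot pass from a positive to a negative value without visiting $0$. Hence $t_p$ is a visit to $x$ before $\tau$ if and only if there is a $k\in\{1,\dots,p\}$, necessarily unique, such that

$$Z(t_l)<0\ \ (l<k),\qquad Z(t_l)>0\ \ (k\le l<p),\qquad Z(t_p)=x. \tag{20}$$

Since $Z^j$ is nondecreasing in $j$, each condition in (20) confines one value $J_\xi(t_l)$ to an interval of integers. With $r_0=0$ and $r_{n+1}=\infty$,

$$j_1\le J_\xi(t)\le j_2\iff r_{j_1}\le t<r_{j_2+1}.$$

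For fixed paths and fixed $(k,p)$, the conditions (20) thus define a box in $(r_1,\dots,r_n)$. The number of visits to $x$ before $\tau$ is a sum of at most $K^2$ box indicators.

It remains to bound $\mathbb EK^2$. For any real $y$, count the pairs $t\le t'$ in $\mathcal T_y$. The strong Markov property and Lemma 3(i) give

$$\mathbb E[(\#\mathcal T_y)^2]\le2\langle1,L_yL1\rangle\le2\Lambda^2 .$$

The path $Z^+$ has the law of $Z$ conditioned on $\{N=0\}$, an event of probability $e^{-\bar\rho}$. Its number of visits to any fixed level therefore has second moment at most $2e^{\bar\rho}\Lambda^2$.

The number $K$ is at most the total number of visits of $Z^+$ to the $2(n+1)$ levels $-\Sigma_j$ and $x-\Sigma_j$. These levels are independent of $Z^+$, so

$$\mathbb EK^2\le8e^{\bar\rho}\Lambda^2(n+1)^2 .$$

Hence $w_x$ is a box mixture of weight $8e^{\bar\rho}\Lambda^2$ for every $x>0$. By (18),

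$$\sup_{x>0}\operatorname{dist}(w_x,H_\ell)\le C\Lambda^2\,2^{-(1-2\delta)\ell/2}.$$

Combining this with (11) and (19) gives $\operatorname{err}(H_\ell)\le C\Lambda^4\,2^{-(1-2\delta)\ell}$. Replacing $2\delta$ by $\delta$ proves part (i).

### D. Phase-Type Delays

Given the phase counts $\mathbf N$, the set of residual delays is independent of $V$. Therefore

$$q(\Xi_0)=\sum_{\mathbf k}\mathbb P(V=0\mid\mathbf N=\mathbf k)\,\mathbb P(\mathbf N=\mathbf k\mid\Xi_0),$$

and $q\,\mathbf 1\{N\le n\}$ belongs to $H_n^{\rm PH}$. Since $0\le q\le1$,

$$\operatorname{dist}(q,H_n^{\rm PH})^2\le\mathbb P(N>n)\le\mathbb E\binom{N}{n+1}=\frac{\bar\rho^{\,n+1}}{(n+1)!}.$$

There are $\binom{n+d}{d}$ vectors $\mathbf k\in\mathbb N_0^d$ with sum at most $n$. Part (ii) now follows from (11). ∎
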